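# Convergence of Iterating Viterbi Decoding Without Comparing Segment Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the convergence of Iterating Viterbi Decoding (IVD), the keyword spotting algorithm of Silaghi and Bourlard. Their theorem states that repeated exact Viterbi decoding, with a constant garbage cost that is reset after each pass to the score just obtained, finds a match of least average cost whenever a match exists. We give a self-contained proof of a few lines, which includes the bound of $N$ passes for an utterance of $N$ frames. The proof holds for any real initial cost and any resolution of ties. The usual route to this bound is to show that the decoded segments become shorter. We use instead the fact that a pass can return only one score for each length. An example shows that $N$ passes can be necessary.

## 1 Introduction

This paper concerns *keyword spotting (KWS)* by search for the speech segment that matches a keyword model at the least cost per frame. Sliding model methods [1, 11] treat the possible beginnings and ends of the segment explicitly. Silaghi and Bourlard [9] proposed to decode the whole utterance several times instead, adjusting the cost of the non-keyword frames between passes. Their main result (Theorem 1 of [9], with the iteration bound that follows it) is that this process reaches the optimum from any initial value, in a number of passes bounded by the number $N$ of frames. Their proof uses four lemmas. The method was developed further in [7], and its relation to fractional programming is the subject of [8].

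In optimization terms, IVD is Dinkelbach's method [4]. On a finite domain, that method has a short termination proof: the score improves until it is optimal, and there are finitely many scores (see [10, Corollary A.2] for a recent statement). This bounds the number of passes only by the number of scores, which can be exponential in $N$. A linear bound is usually obtained by a second argument. One writes the optimality inequalities of two consecutive passes, combines them, and concludes that the denominator, here the segment length, decreases. This is the route of Lemma 4 in [9], of the standard analysis of the discrete Newton method ([6], see also [3, Lemma 3.1]), and of Frank and Murota's treatment of a rounded variant [5].

Here we remove the second argument, by showing that the termination proof itself gives the sharp bound once the right scores are counted. The proof rests on two facts about a single pass:

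1. The decoded match has the best score among the matches of its own length. Hence at most $N$ different scores can ever be returned.

2. The garbage cost moves in the direction of the optimal score, and stays fixed exactly when it equals that score.

The second fact is Dinkelbach's sign test [4]. The first is an elementary form of a familiar observation in parametric optimization, namely that a family of parallel lines contributes at most one piece to a lower envelope. Neither fact is claimed as new. The contribution is the short proof of the full theorem obtained from these two alone. Both are proved below, and no cited result is used.

## 2 KWS without filler models

We keep the setting of [9]. The utterance is $X=\{x_1,\ldots,x_N\}$, and the keyword is a hidden Markov model $M$ with finitely many states, entered from and left to a garbage state $q_G$. A *match* $Q$ consists of endpoints $1\le b\le e\le N$ and states $q^b,\ldots,q^e$ of $M$ for which the cost

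$$
c(Q)=-\log P(q^b|q_G)-\sum_{n=b}^{e}\log P(q^n|x_n)-\sum_{n=b}^{e-1}\log P(q^{n+1}|q^n)-\log P(q_G|q^e)
$$

is finite. The *length* and the *score* of the match are

$$
\ell(Q)=e-b+1,\qquad w(Q)=\frac{c(Q)}{\ell(Q)}.
$$

There are finitely many matches, and we assume that there is at least one. The task is to find an *optimal* match, that is, one attaining

$$
w^*=\min_Q w(Q). \tag{1}
$$

In [9], $w^*$ is written $S(M|X)$ and an optimal match is written $\langle Q^*,b^*,e^*\rangle$. We denote by $D$ the number of different lengths that matches have, so that $D\le N$.

## 3 Filler-based KWS

Suppose that each frame outside the match is charged the same real cost $\varepsilon$, which stands for $-\log P(q_G|x_n)$. The whole utterance then costs

$$
c(Q)+\bigl(N-\ell(Q)\bigr)\varepsilon \;=\; N\varepsilon+\ell(Q)\bigl(w(Q)-\varepsilon\bigr). \tag{2}
$$

A *pass at $\varepsilon$* is an exact Viterbi decoding with this garbage cost. It returns a match minimizing (2), with ties resolved in any way.

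## 4 Iterating Viterbi Decoding (IVD)

### 4.1 IVD: General description

With the passes numbered from 1, the algorithm of [9] is as follows:

1. Choose any real number $\varepsilon_0$.

2. For $t=1,2,\ldots$, let $Q_t$ be the match returned by a pass at $\varepsilon_{t-1}$, and set $\varepsilon_t=w(Q_t)$.

We regard the sequence as infinite, and discuss below when to stop it.

### 4.2 IVD: Convergence proof

All proofs are collected in the Appendix.

**Theorem 1** *For every real $\varepsilon_0$ and every resolution of ties, there is an index $1\le T\le D\le N$ such that*

$$
\varepsilon_1>\cdots>\varepsilon_T=w^*\qquad\text{and}\qquad \varepsilon_t=w^*\ \text{ for all } t\ge T.
$$

*Thus $Q_t$ is optimal for all $t\ge T$. Moreover, for all $t\ge 1$,*

$$
\operatorname{sgn}(\varepsilon_t-\varepsilon_{t-1})=\operatorname{sgn}(w^*-\varepsilon_{t-1}). \tag{3}
$$

The other properties of IVD stated in Section 4.1 of [9] follow at once:

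- **Independence of the initialization.** If the optimal match is unique, it equals $Q_t$ for all $t\ge T$. In any case, every pass after the $T$-th is run at $w^*$, so a deterministic decoder ends on the same optimal match for every $\varepsilon_0$.
- **Stopping.** One may stop after $N$ passes, or earlier if $\varepsilon_t=\varepsilon_{t-1}$. By (3), this equality holds only at $w^*$.
- **Detection in one pass.** By (3), $w^*\le\varepsilon_0$ if and only if $\varepsilon_1\le\varepsilon_0$. A single pass at the acceptance threshold therefore decides whether the keyword is accepted.

If the first match is obtained in some other way, for instance with frame-dependent garbage costs, the theorem applies to the subsequent passes with the score of that match as $\varepsilon_0$.

An argument by decreasing lengths must treat both ends of the run separately. The length can increase after the first pass when $\varepsilon_0<w^*$, and it can stay constant at convergence. Neither case needs attention in the present proof.

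### 4.3 Generalization of IVD

The proof uses the length only as a positive factor that takes few values. It therefore applies unchanged to other normalizations, even ones that vary between passes.

**Proposition 1** *Let a nonempty finite set of candidates, with real scores $w(Q)$, be divided into $K$ fixed classes. Starting from any real $\varepsilon_0$, let $Q_t$ minimize $\lambda_t(Q)\bigl(w(Q)-\varepsilon_{t-1}\bigr)$ and let $\varepsilon_t=w(Q_t)$, where each $\lambda_t$ is positive and constant on every class. Then (3) holds, and $\varepsilon_1,\varepsilon_2,\ldots$ decreases strictly to $w^*=\min_Q w(Q)$, reaches it by pass $K$, and stays there.*

As an example, take the double normalization of [9], where $w(Q)$ is the mean, over the $J$ phones visited by $Q$, of the average cost in each phone. If the garbage always counts as two further phones of average cost $\varepsilon$, the global cost is

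$$
\frac{2\varepsilon+J\,w(Q)}{J+2}=\varepsilon+\frac{J}{J+2}\bigl(w(Q)-\varepsilon\bigr).
$$

Provided that each pass minimizes this cost exactly, the number of passes needed is at most the number of possible values of $J$. For fixed $J$ one pass suffices, as was observed in [9]. The proposition also covers models that may skip phones. It says nothing about the cost of performing such a pass.

## 5 Worst-case behavior

The experiments in [9] needed only 3 to 5 iterations. Nevertheless, no bound in terms of $N$ alone can improve on Theorem 1.

**Proposition 2** *For every $N\ge1$, there are a one-state keyword model, local posteriors on $N$ frames, and an initial value $\varepsilon_0$ for which IVD first returns an optimal match at pass $N$.*

The example uses factorially growing costs, so it is not a model of real speech. Similar worst cases, in which an averaging iteration discards one element per round, are known for projection onto the simplex (see the discussion in [2]).

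## 6 Conclusions

IVD moves down a list that has one entry for each possible length, namely the best score at that length, and it cannot halt before the smallest entry. This gives both its convergence and its sharp worst-case bound, with no comparison of the segments found by different passes.

## Appendix

**Theorem 1** *For every real $\varepsilon_0$ and every resolution of ties, the sequence $\varepsilon_1,\varepsilon_2,\ldots$ decreases strictly to $w^*$, reaches it at an index $T\le D\le N$, and stays there. Moreover, (3) holds.*

**Proof.** By (2), $Q_t$ minimizes the product $\ell(Q)\bigl(w(Q)-\varepsilon_{t-1}\bigr)$.

(a) Among matches of one length, this product increases strictly with $w(Q)$. So $\varepsilon_t=w(Q_t)$ is the least score at length $\ell(Q_t)$, and the sequence $\varepsilon_1,\varepsilon_2,\ldots$ takes at most $D$ values.

(b) Multiplying finitely many numbers by positive factors preserves the sign of each, and hence the sign of their minimum. So the least product, $\ell(Q_t)(\varepsilon_t-\varepsilon_{t-1})$, has the sign of the least difference, $w^*-\varepsilon_{t-1}$. This is (3).

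The terms $\varepsilon_1,\varepsilon_2,\ldots$ are scores, so none is below $w^*$. By (b), they decrease strictly until they equal $w^*$, and then remain constant. By (a), they equal $w^*$ by index $D$. □

**Proposition 1** *The same conclusion holds with the bound $T\le K$ when $Q_t$ minimizes $\lambda_t(Q)\bigl(w(Q)-\varepsilon_{t-1}\bigr)$ over a nonempty finite set, with $\lambda_t$ positive and constant on each of $K$ fixed classes.*

**Proof.** Within a class, the product increases strictly with $w(Q)$. So $\varepsilon_t$ is the least score in the class of $Q_t$, and the sequence $\varepsilon_1,\varepsilon_2,\ldots$ takes at most $K$ values. Step (b) and the last paragraph of the preceding proof apply with $\lambda_t$ in place of $\ell$ and $K$ in place of $D$. □

**Proposition 2** *For every $N\ge1$, there is a one-state instance on $N$ frames with $T=N$ for a suitable $\varepsilon_0$.*

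**Proof.** Use natural logarithms. Give the single state $q_1$ entrance probability $1$, self-loop probability $1/2$ and exit probability $1/2$, and let $P(q_1|x_n)=2\exp(-n!)$, which lies in $(0,1)$. The matches are the intervals $[b,e]$. A match of length $\ell$ uses $\ell-1$ self-loops and one exit, so the factors $2$ and $1/2$ cancel and its cost is $\sum_{n=b}^e n!$. The only optimal match is $[1,1]$.

By (2), a pass at $\varepsilon$ minimizes $\sum_{n=b}^e(n!-\varepsilon)$. Suppose that $k!<\varepsilon<(k+1)!$ with $1\le k\le N$. The terms with $n\le k$ are negative and the others are positive, so the pass returns $[1,k]$. For $k\ge2$, the score of this match satisfies

$$
(k-1)!<\frac{1!+\cdots+k!}{k}<k!,
$$

so the next pass returns $[1,k-1]$. Starting from $N!<\varepsilon_0<(N+1)!$, the passes therefore return $[1,N],[1,N-1],\ldots,[1,1]$, in this order. □
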